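# On Capacity of the Dirty Paper Channel with Geometric Fading Dirt Below the Strong Fading Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interference known at the transmitter does not reduce the capacity of a Gaussian channel. This changes when the interference is scaled by one of $M$ fading values and only the receiver knows which. Rini and Shamai showed that the pre-log is then $1/M$, as for time-sharing, if successive fading values differ by a factor of about $\sqrt P$ or more, where $P$ is the signal-to-noise ratio. We study what replaces this law when the values are closer. Let them form a geometric progression with ratio $\rho\ge2$ and smallest term at least $\sqrt P>1$, and let $k=\lceil\log_\rho\sqrt P\rceil$. For $M\ge k(k+1)(k+3)/2$, we show that capacity is

$$\frac1{2M}\sum_{i=0}^{k-1}\log\frac{P}{\rho^{2i}}$$

to within 6 bits, with a gap that vanishes as $M$ grows for fixed $k$. For such $M$ and $\rho=P^{1/(2k)}$, the pre-log is exactly $(k+1)/(2M)$. When $P^{1/4}\le\rho<\sqrt P/2$, it suffices that successive ratios lie in $[\rho,2\rho]$. In general, however, the sizes of the fading values do not determine the pre-log: we give two sets of four values, asymptotically equal term by term, with different pre-logs.

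## I. Introduction

Gel'fand and Pinsker [1] found the capacity of a channel whose state is known in advance to the encoder. Costa [2] showed that, in Gaussian noise, an additive state of this kind costs no rate. His encoder must know the gain with which the state reaches the receiver. On a wireless link this gain is measured at the receiver, and the transmitter may know only a list of its possible values.

This compound problem was studied in [3]–[5]. Rini and Shamai [6], [7] found its approximate capacity for two fading values, and for $M$ values in the "strong fading" regime. In that regime the values grow exponentially, with a ratio of about $\sqrt P$ or more, and pre-coding for one value at a time is approximately optimal. A fast fading counterpart appears in [8]. For the smaller ratio $P^{1/(2k)}$, these results place the pre-log between $1/M$ and about $k/M$.

We close this gap for long geometric progressions. The pre-log is $(k+1)/(2M)$, so neither earlier bound is tight when $k\ge2$. In particular, the spacing required for the $1/M$ law cannot be reduced by any power of $P$.

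The gain comes from two explicit pre-coders which act on the base-$\rho$ digits of the current state symbol. The first writes these digits into the input in reverse order, and applies to every $M$. The second pre-codes the digit sum and the higher digit moments, so that the $m$-th moment serves $m$ fading values at once. It meets our outer bound to within 6 bits when $M\ge k(k+1)(k+3)/2$.

Sec. II gives the model and Sec. III reviews earlier results. Sec. IV treats geometric progressions, and Sec. V treats sets that are only nearly geometric. Sec. VI concludes. Proofs not given in the text are in the appendix.

## II. Channel Model

We use the model of [6] in its compound form. Receiver $j\in[1\ldots M]$ observes

$$Y_j^N=X^N+a_jS^N+Z_j^N,\qquad 0\le a_1<\dots<a_M.$$

The state $S^N$ and the noises $Z_j^N$ are independent iid $\mathcal N(0,1)$ sequences. The message $W$ is uniform and independent of them. The input is a function of $(W,S^N)$ with $\mathbb E\|X^N\|^2\le NP$, where $P>1$.

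The capacity $C$ is the supremum of the rates at which every receiver can decode $W$ with vanishing error probability. For a family of channels with $M$ fixed and $P\to\infty$, the *pre-log* is the limit of $C/(\frac12\log P)$. Lower and upper bounds on it refer to the lower and upper limits. Logarithms are in base 2.

**Definition 1. Geometric fading regime.** The channel is in the geometric fading regime with real ratio $\rho\ge2$ if

$$a_1^2\ge P,\qquad a_j=a_1\rho^{j-1}.$$

Given $P$ and $\rho$, we write

$$k=\left\lceil\frac{\log P}{2\log\rho}\right\rceil,\qquad \Phi=\frac12\sum_{i=0}^{k-1}\log\frac P{\rho^{2i}},\qquad M_0(k)=\frac{k(k+1)(k+3)}2.$$

Thus $k$ is the number of base-$\rho$ digits of the input above the noise level.

## III. Related Results

**Strong fading.** We quote the main result of [6] in the form later given in [7].

**Theorem 1. Approximate capacity in the strong fading regime [7, Th. IV.3].** If $a_1=0$, $a_2^2>P+1$ and $a_j^2\ge(P+1)a_{j-1}^2$ for $j\ge3$, then

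$$\frac1{2M}\log(1+P)\le C\le\frac1{2M}\log(1+P)+\frac12\log M+2.$$

For other sets, [6] applies the outer bound to a strongly fading subset. With ratio $P^{1/(2k)}$, this keeps about one value in $k$ and gives a pre-log bound of about $k/M$. The general inner bound of [5, Lem. 4.1] reduces to time-sharing on these progressions when $P$ is large.

**Causal pre-coding.** Let $(U,Q)$ take finitely many values and be independent of $S$. Let $X$ be a function of $(U,Q,S)$ with $|X|\le\sqrt P$. Shannon's strategies [9] and the compound channel coding theorem [10], applied to finely quantized outputs, give

$$C\ge\min_jI(U,Q;Y_j)\ge\min_jI(U;Y_j|Q).\tag{1}$$

**Deterministic models and alignment.** Describing signals by their digits follows [11], and is used in [7] to explain Th. 1. Paying for carries with side information is a standard step; see [12]. An unknown fading value shifts the digits of the state, and the analogous problem of an unknown shift in time is studied in [13]. Alignment is known to outperform time-sharing in compound broadcast channels with generic coefficients [14], [15]. Our constructions instead use the algebraic relations within a geometric progression.

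## IV. Channel with Geometric Fading Realizations

We begin with the outer bound. As in [6], it uses the fact that different receivers resolve the state at different scales. Here these ranges of scales overlap. We therefore split the noise into increments, as in [16], and sum over the receivers one increment at a time.

**Theorem 2. Outer bound.** If $a_1^2\ge P$ and $a_{j+1}\ge\rho a_j$ for all $j$, with $\rho\ge2$, then

$$C\le R^{\rm OUT}=\frac\Phi M+\frac{(k+1+\log M)(5+\log M)}{2M}.$$

*Proof.* Fix a code and drop the superscript $N$. Let $Z,Z',Z''$ be standard Gaussian vectors, independent of each other and of $(W,S)$, and put

$$f_j(\sigma)=\tfrac1NI(W;X+a_jS+\sqrt\sigma Z).$$

By Fano's inequality, it suffices to show that $\sum_jf_j(1)\le MR^{\rm OUT}$.

Fix noise variances $\sigma\le\sigma'\le\rho^2\sigma$. Let $\eta=1/(M+1)$ and define

$$V=X+\sqrt{\eta\sigma}\,Z',\qquad\psi(v)=\tfrac1Nh(S+\sqrt v\,Z''\mid V,W).$$

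For $0<v\le v'$ we have

$$0\le\psi(v')-\psi(v)\le\tfrac12\log(v'/v).\tag{2}$$

Indeed, if $E$ is independent Gaussian noise of variance $v'-v$, the difference equals $\frac1NI(E;S+\sqrt vZ''+E\mid V,W)$. Revealing $S$ can only increase this quantity.

Now let $T=a_jS+\sqrt{(1-\eta)\sigma}\,Z''$ and $Y=V+T$, and let $E$ be independent Gaussian noise of variance $\sigma'-\sigma$. Since $h(Y)\le h(Y+E)$,

$$\begin{aligned}N\big(f_j(\sigma)-f_j(\sigma')\big)&\le h(Y+E|W)-h(Y|W)=I(E;Y+E|W)\\&\le I(E;T+E|V,W)=h(T+E|V,W)-h(T|V,W).\end{aligned}\tag{3}$$

Put $v_j=(1-\eta)\sigma/a_j^2$ and $v_j'=(1-\eta)\sigma'/a_j^2$. The noise in $T+E$ has variance at most $\sigma'$, so (2) and (3) give

$$f_j(\sigma)-f_j(\sigma')\le\psi(v_j')-\psi(v_j)+\tfrac12\log(1+1/M).$$

The spacing assumption gives $v_{j+1}'\le v_j$. The sum over $j$ is therefore at most $\psi(v_1')-\psi(v_M)+\frac12\log e$. Moreover,

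$$\psi(v_1')\le\tfrac12\log\big(2\pi e(1+\sigma'/P)\big),\qquad\psi(v_M)\ge\tfrac12\log(2\pi e)-\tfrac1NI(S;V|W),$$

and $I(S;V|W)\le I(X;V)\le\frac N2\log(1+P/(\eta\sigma))$. Hence

$$\sum_j\big(f_j(\sigma)-f_j(\sigma')\big)\le\frac12\log\left[e\Big(1+\frac{\sigma'}P\Big)\Big(1+\frac{(M+1)P}\sigma\Big)\right].\tag{4}$$

Apply (4) to consecutive terms of

$$1,\ \rho^2,\ \ldots,\ \rho^{2(k-1)},\ P,\ 4P,\ \ldots,\ 4^rP,\qquad r=\lceil\tfrac12\log M\rceil\le\log M.$$

In each of the first $k$ steps, the bracket in (4) is at most $2e(M+2)P/\sigma\le32MP/\sigma$. In each of the other steps, $\sigma=4^lP$ with $4^l\le M-1$, and the bracket is at most $5e(4^l+M+1)\le32M$. Finally, revealing $S$ gives

$$\sum_jf_j(4^rP)\le\tfrac M2\log(1+1/M)\le\tfrac12\log e.$$

Adding these bounds yields $\sum_jf_j(1)\le\Phi+\frac12(k+r+1)\log(32M)$. ∎

The inner bounds are built on a noiseless channel. For a series in $z$, let $[\cdot]_+$ delete the negative powers.

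**Definition 2. Digit channel.** The input of $\mathcal D(n,q)$ is a polynomial $x(z)$ over $\mathbb Z_q$ of degree less than $n$. The state, known to the encoder, is a series $s(z)=\sum_is_iz^i$ over $\mathbb Z_q$ with finitely many positive powers. Receiver $j$ observes

$$y_j=x+b_j,\qquad b_j=[z^{j-1}s]_+.$$

Put $\theta=\sqrt P/\rho^{k-1}\in(1,\rho]$, $q_0=\lfloor\theta\rfloor$ and $q_1=\lfloor\rho/\theta\rfloor$. We have $\Phi=\binom{k+1}2\log\theta+\binom k2\log(\rho/\theta)$, so

$$\binom{k+1}2\log q_0+\binom k2\log q_1\ge\Phi-k^2.\tag{5}$$

**Lemma 3. Reduction to two digit channels.** In the geometric fading regime, one channel use carries one use of $\mathcal D(k,q_0)$ and one of $\mathcal D(k-1,q_1)$, in the following sense. The two states are functions of $S$, and $X\in[0,\sqrt P]$ is a function of the two inputs. However these inputs are chosen, the pair $O_j$ of outputs at receiver $j$ satisfies

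$$H(O_j|Y_j)\le\kappa:=2k+3+\log M.$$

We use the lemma in (1), with $U$ a collection of independent uniform symbols and $Q$ a choice of receivers to serve. Suppose that, for a given value of $Q$, some function $F$ of $U$ can be computed from $O_j$. Then, conditionally on that value,

$$I(U;Y_j)\ge H(F)-H(F|Y_j)\ge H(F)-\kappa.\tag{6}$$

A receiver that is not served contributes at least zero.

**Theorem 4. Inner bound by digit reversal.** In the geometric fading regime, for every $M$,

$$C\ge\frac{\Phi-k^2-(2k-1)\kappa}{M+2k-2}.$$

*Proof.* On $\mathcal D(n,q)$, fix an integer $J$ and send the coefficients

$$x_i=u_i-s_{1-J-i},\qquad0\le i<n.$$

Let $0\le i\le i'<n$ and $j=J+i+i'$. Coefficients $i$ and $i'$ of $y_j$ are

$$u_i-s_{1-J-i}+s_{1-J-i'}\qquad\text{and}\qquad u_{i'}-s_{1-J-i'}+s_{1-J-i}.$$

Receiver $j$ thus obtains $u_i+u_{i'}$ if $i<i'$, and $u_i$ if $i=i'$. Distinct pairs with the same sum are disjoint, so the symbols it obtains are independent and uniform.

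Use the same $J$ on both digit channels, and take $Q=J$ uniform on $[3-2k\ldots M]$. Each of the $\binom{n+1}2$ pairs serves a given receiver with probability $1/(M+2k-2)$. That receiver is served for $2k-1$ values of $J$. The claim follows from (1), (5) and (6). ∎

For example, take $\rho=P^{1/4}$ and $M=3$, and fix $J=1$. The receivers obtain $u_0$, $u_0+u_1$ and $u_1$. This gives pre-log $1/2$, which matches Th. 2, whereas time-sharing gives $1/3$.

In general, digit reversal loses rate at the two ends of the progression, and this loss grows as $\log P$. The second scheme removes it with the help of the following schedule.

**Lemma 5. Balanced schedule.** Let $n\ge1$ and $M\ge M_0(n)$. There are random intervals $G_1,\ldots,G_n\subseteq[1\ldots M]$ with $|G_m|=m$ and

$$\min G_m\ge\max G_{m-1}+n\qquad(2\le m\le n),$$

such that every $j\in[1\ldots M]$ lies in their union with probability $\binom{n+1}2/M$.

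**Theorem 6. Inner bound by digit moments.** In the geometric fading regime with $M\ge M_0(k)$,

$$C\ge R^{\rm IN}=\frac\Phi M-\frac{k^2(2k+4+\log M)}M.$$

*Proof.* Expand a polynomial $f=\sum_lf_lz^l$ over $\mathbb Z_q$ around $z=1$:

$$f=\sum_{m\ge1}D_m(f)(z-1)^{m-1},\qquad D_m(f)=\sum_l\binom l{m-1}f_l.$$

Thus $D_1$ is the digit sum, and the other $D_m$ are binomial moments of the digits. From the expansion,

$$D_m(f)=0\ \text{ if }\deg f<m-1,\qquad D_m(z^df)=\sum_{i=1}^m\binom d{m-i}D_i(f).\tag{7}$$

On $\mathcal D(n,q)$, draw a schedule from Lem. 5 and let $t_m=\max G_m$. Pre-code the $m$-th moment against receiver $t_m$ by sending

$$x=\sum_{m=1}^n\big(u_m-D_m(b_{t_m})\big)(z-1)^{m-1}.$$

Consider a receiver $j=t_m-d$ in $G_m$, where $0\le d\le m-1$. The polynomials $z^db_j$ and $b_{t_m}$ differ only in degrees less than $d$. By (7), $D_m(z^db_j)=D_m(b_{t_m})$, and so

$$D_m(z^dy_j)=u_m+\sum_{i<m}\binom d{m-i}\big(u_i-D_i(b_{t_i})\big).$$

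For $i<m$ the schedule gives $t_i\le j-n$. As $\deg x<n$, the receiver knows $b_{t_i}=[z^{t_i-j}y_j]_+$. It can therefore remove all the state terms and compute

$$u_m+\sum_{i<m}\binom d{m-i}u_i,$$

which is uniform on $\mathbb Z_q$. Every receiver thus obtains one uniform symbol with probability $\binom{n+1}2/M$.

Run this scheme on both digit channels with independent symbols, and let $Q$ be the pair of schedules. The second channel is absent when $k=1$. Charging $\kappa$ bits for each symbol obtained, (1), (5) and (6) give

$$MC\ge\binom{k+1}2(\log q_0-\kappa)+\binom k2(\log q_1-\kappa)\ge\Phi-k^2(\kappa+1).\qquad∎$$

Comparing the bounds gives the main result.

**Theorem 7. Approximate capacity in the geometric fading regime.** In the geometric fading regime with $M\ge M_0(k)$,

$$\left|C-\frac\Phi M\right|\le G=R^{\rm OUT}-R^{\rm IN}\le6.$$

The gap $G$ depends only on $k$ and $M$, and tends to zero as $M\to\infty$ with $k$ fixed.

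*Proof.* Both $C$ and $\Phi/M$ lie between $R^{\rm IN}$ and $R^{\rm OUT}$. The constant is checked in App. C. ∎

**Corollary 8. Pre-log in the geometric fading regime.** Fix $\beta>0$ and let $\rho=P^{\beta/2}$, so that $k=\lceil1/\beta\rceil$. Put

$$\gamma(\beta)=\sum_{i=0}^{k-1}(1-i\beta).$$

For every $M$, the pre-log lies between $\gamma(\beta)/(M+2k-2)$ and $\gamma(\beta)/M$. For $M\ge M_0(k)$, it equals $\gamma(\beta)/M$.

*Proof.* Substitute $\Phi=\gamma(\beta)\cdot\frac12\log P$ in Ths. 2, 4 and 6. ∎

The factor $\gamma(\beta)$ is the gain over time-sharing. It equals one exactly when $\beta\ge1$, and $\gamma(1/k)=(k+1)/2$.

The value $(k+1)/2$ has a simple interpretation. At the $i$-th digit above the noise, counting from zero, the $M$ receivers see distinct digits of the state. Only the $k-i$ input digits at or above that position can help to cancel them. The receivers can thus obtain at most $k+(k-1)+\dots+1$ clean digits in total. The moment pre-coder delivers $1+2+\dots+k$.

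**Remark 9. Some condition on $M$ is needed.** Let $\beta=1/k$ with $k\ge2$. In the first application of (4), we may take $\sigma'=P$ for $j=1$ alone without changing the final bound. This adds $f_1(\rho^2)-f_1(P)$ to the left side. The first line of (3) gives $f_1(1)-f_1(\rho^2)\le\log\rho$, and $f_1(P)\le\frac12$. Therefore

$$(M+1)C\le MR^{\rm OUT}+\log\rho+\tfrac12.$$

It follows that the pre-log is strictly below $(k+1)/(2M)$ when $M<k(k+1)/2$.

**Remark 10. A receiver without dirt.** Ths. 2, 6 and 7 also hold with $a_1=0$, as in [6], if $a_2^2\ge P$ and $a_2,\ldots,a_M$ have ratio $\rho$.

For the outer bound, sum over $j\ge2$. With the $V$ of the first step, $Nf_1(1)\le I(W;V)$. This term is absorbed because $I(W;V)+I(S;V|W)\le I(X;V)$.

For the inner bound, use $a_2/\rho$ in place of $a_1$ in Lem. 3 and set $b_1=0$. Receiver 1 can belong only to $G_1$, so decoding is unchanged.

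## V. Channel with Nearly Geometric Fading Realizations

The strong fading condition involves only the sizes of the fading values, while Def. 1 prescribes their exact ratios. We now ask how much this exactness matters. For ratios down to $P^{1/4}$, it can be dropped.

**Theorem 11. Approximate capacity for unequal ratios.** Let $P^{1/4}\le\rho<\sqrt P/2$ and $M\ge15$. If $a_1^2\ge P$ and $\rho\le a_{j+1}/a_j\le2\rho$ for all $j$, then

$$\left|C-\frac1M\log\frac P\rho\right|\le G+\frac3M\le6,$$

where $G$ is the gap of Th. 7 for $k=2$.

For much smaller ratios, no formula in the sizes alone can cover all fading sets, even when $M=4$.

**Theorem 12. Sizes do not determine the pre-log.** Fix an integer $k\ge3$. Let $\rho\to\infty$ through the integers, and put $P=\rho^{2k}$ and $\tau=\rho^2-\rho+1$. Consider

$$\mathcal A=\sqrt P\,\{1,\rho,\rho^2,\rho^3\},\qquad\mathcal A'=\sqrt P\,\{1,\,1+\rho,\,1+\tau,\,1+\rho\tau\}.$$

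The pre-log is at least $\frac12-\frac1k$ for $\mathcal A$ and at most $\frac37+\frac6k$ for $\mathcal A'$. The two therefore differ when $k\ge99$, although the ratios of corresponding fading values tend to one.

*Proof.* For $\mathcal A$, use digit reversal on $\mathcal D(k,\rho)$ with $J=4-k$. Then $j-J$ ranges over $[k-3\ldots k]$. Each of these numbers is the sum of at least $k-2$ ordered pairs from $[0\ldots k-1]$. Hence $C\ge\frac{k-2}2\log\rho-\kappa$, which proves the first claim.

For $\mathcal A'$, we use an entropy form of the $7/4$ sum-difference argument of Katz and Tao [17], [18]. The set $\mathcal A'$ was chosen so that their argument applies.

Let $(\xi,\zeta)$ be integer random vectors of finite entropy. Put $\pi_j=\xi+\alpha_j\zeta$, where $(\alpha_1,\ldots,\alpha_4)=(0,\rho,\tau,\rho\tau)$. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $\xi$, and put $\pi_j'=\xi+\alpha_j\zeta'$. Since $\tau-1=\rho(\rho-1)$,

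$$\nu:=\pi_4-\tau(\tau-1)\zeta'=\tau\pi_2-(\tau-1)\pi_3'=\rho\pi_3-(\rho-1)\pi_4'.$$

The pairs $(\pi_2,\pi_3')$ and $(\pi_3,\pi_4')$ each determine $\nu$, and together they determine $(\xi,\zeta,\zeta')$. By submodularity,

$$H(\xi,\zeta,\zeta')+H(\nu)\le H(\pi_2)+2H(\pi_3)+H(\pi_4).$$

Also, $(\nu,\pi_4)$ determines $\zeta'$, and $(\pi_4,\xi)$ determines $\zeta$. Hence

$$H(\xi,\zeta,\zeta')\le H(\nu)+H(\pi_4)+H(\xi|\zeta').$$

Add the two inequalities, and use $H(\xi,\zeta,\zeta')=2H(\xi,\zeta)-H(\pi_1)$ and $H(\xi|\zeta')=H(\xi|\zeta)$. This gives

$$4H(\zeta)\le2H(\pi_1)+H(\pi_2)+2H(\pi_3)+2H(\pi_4).\tag{8}$$

Given a reliable code of rate $R$, apply (8) conditionally on $W$ to $\xi=\lfloor X^N+\sqrt PS^N\rfloor$ and $\zeta=\lfloor\sqrt PS^N\rfloor$, with floors taken entrywise. We have $H(\zeta|W)=H(\zeta)\ge Nk\log\rho$.

The entries of $\pi_j$ have average second moment $O(P\rho^6)$, and those of $X^N+a_jS^N-\pi_j$ lie in $[0,\rho^3]$. Thus

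$$H(\pi_j)\le N\big((k+3)\log\rho+O(1)\big),\qquad I(W;Y_j^N|\pi_j)\le N\big(3\log\rho+O(1)\big),$$

with absolute constants. For large $N$, Fano's inequality gives

$$H(\pi_j|W)\le H(\pi_j)-I(W;Y_j^N)+I(W;Y_j^N|\pi_j)\le N\big((k+6)\log\rho-R+O(1)\big).$$

Substituting in (8) yields $R\le(3k/7+6)\log\rho+O(1)$. Dividing by $\frac12\log P=k\log\rho$ proves the second claim. ∎

## VI. Conclusion

We determined, to within 6 bits, the capacity of the dirty paper channel whose fading values form a geometric progression with ratio at least 2, smallest term at least $\sqrt P$, and length $M\ge M_0(k)$. In this class, time-sharing attains the optimal pre-log for $\rho=P^{\beta/2}$ exactly when $\beta\ge1$. For smaller $\beta$, a causal pre-coder gains the factor $\gamma(\beta)$ and no code gains more.

For shorter progressions our bounds do not meet in general. We also do not know whether Th. 11 extends below $\rho=P^{1/4}$ when $M$ is large.

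## Appendix

### A. Proof of Lem. 3

For $i\in\mathbb Z$, define the weights $g_{2i}=\rho^i$ and $g_{2i+1}=\theta\rho^i$. They are nondecreasing, with $g_0=1$, $g_{2k-1}=\sqrt P$ and $g_{l+2}=\rho g_l$.

*Input.* Send $X=\sum_{l=0}^{2k-2}\hat x_lg_l$. Here $\hat x_l\in[0\ldots q_0-1]$ for even $l$, and $\hat x_l\in[0\ldots q_1-1]$ for odd $l$. Set $\hat x_l=0$ for $l\ge2k-1$. Since $\hat x_ig_i\le g_{i+1}-g_i$,

$$0\le\sum_{i=0}^{l-1}\hat x_ig_i\le g_l-1\qquad(l\ge0).\tag{9}$$

In particular, $0\le X\le\sqrt P-1$.

*State.* Expand $a_1S$ greedily. Put $\hat s_l=0$ for $l\ge2k-1$, and for $l=2k-2,2k-3,\ldots$ put

$$\hat s_l=\Big\lfloor\Big(a_1S-\sum_{i>l}\hat s_ig_i\Big)\Big/g_l\Big\rfloor.$$

The leading digit may be any integer. The remainder after position $l\le2k-2$ lies in $[0,g_l)$. Multiplying by $\rho^{j-1}$ gives the greedy expansion of $a_jS$ that starts at position $2k-2+2(j-1)$. Its digit in position $l$ is $\hat s_{l-2(j-1)}$.

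*Output.* For $l\ge0$, let $\hat y_l=\hat x_l+\hat s_{l-2(j-1)}$. The even positions, reduced modulo $q_0$, form $\mathcal D(k,q_0)$. The odd positions, reduced modulo $q_1$, form $\mathcal D(k-1,q_1)$. It suffices to bound the entropy of $(\hat y_l)_{l\ge0}$ given $Y_j$.

First reveal $\lfloor Z_j\rfloor$. Its variance is at most $9/4$, so its entropy is at most $\frac12\log\big(2\pi e(\frac94+\frac1{12})\big)<3$. Let $Y'=Y_j-\lfloor Z_j\rfloor$. By (9), $a_jS\in(Y'-\sqrt P,Y']$.

Next we use a counting fact: *on a half-open interval $I$, the first $r$ greedy digits take at most $r+1$ joint values, provided their weights are all at least $|I|$.*

To see this, note that the digits partition the line into cells $[c,c')$. The first digit puts at most one cut in $I$. A later digit of weight $g$ cuts a cell only at points $c+g,c+2g,\ldots$. If $c\in I$, these points lie outside $I$. At most one cell with $c\notin I$ meets $I$, and it gains at most one cut in $I$. Each digit therefore adds at most one cut in $I$, which proves the fact.

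The expansion of $a_jS$ has $2(j-1)$ digits in positions $l\ge2k-1$. Given $Y'$, the corresponding $\hat y_l$ thus take at most $2j-1$ joint values.

For $0\le l\le2k-2$, (9) and the bound on the remainder give

$$0\le Y'-\sum_{i\ge l}\hat y_ig_i<2g_l.$$

Given $Y'$ and the digits in higher positions, $\hat y_l$ therefore takes at most two values. Altogether,

$$H(O_j|Y_j)\le3+\log(2j-1)+(2k-1)\le\kappa.\qquad∎$$

### B. Proof of Lem. 5

Let $\lambda=M/\binom{n+1}2\ge n+3$ and $c_m=\lambda\binom{m+1}2$. We first build a random tiling of $[1\ldots M]$.

Set $e_n=M$. For $m=n,\ldots,1$, round $(e_m-c_{m-1})/m$ at random to its floor or ceiling, preserving its conditional mean. Call the result $L_m$, and set $e_{m-1}=e_m-mL_m$. Then

$$\mathbb Ee_{m-1}=c_{m-1},\qquad|e_{m-1}-c_{m-1}|<m,\qquad\mathbb EL_m=\lambda.$$

In particular, $e_0=0$. Also $L_m\ge0$, because $e_m-c_{m-1}>\lambda m-(m+1)\ge0$.

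Tile $[e_{m-1}+1\ldots e_m]$ with $L_m$ intervals of size $m$. For an interval $B$ of size $m$, let $\mu_m(B)=\Pr[B\text{ is a tile}]/\lambda$. Each $\mu_m$ is a probability distribution. Every $j$ lies in exactly one tile, so

$$\sum_m\mu_m\{B:j\in B\}=1/\lambda.\tag{10}$$

We claim that, for $m\ge2$ and every integer $x$,

$$\mu_m\{\min B\le x\}+\mu_{m-1}\{\max B>x-n\}\le1.\tag{11}$$

Let $e_-$ and $e_+$ be the least and greatest possible values of $e_{m-1}$, so that $e_+-e_-\le2m-1$. If $x\le e_-$, the first term of (11) is zero. If $x-n\ge e_+$, the second term is zero. Otherwise, in any tiling, the number of tiles counted by the two terms is at most

$$\Big\lceil\frac{x-e_-}{m-1}\Big\rceil+\Big\lceil\frac{e_+-x+n}{m-1}\Big\rceil\le\frac{(2m-1)+n+2(m-2)}{m-1}=4+\frac{n-1}{m-1}\le\lambda.$$

Taking expectations and dividing by $\lambda$ proves (11).

By (11), $\min B$ under $\mu_m$ stochastically dominates $\max B+n$ under $\mu_{m-1}$. Generate all the $G_m\sim\mu_m$ from one uniform random variable, using the quantile functions of their left endpoints. Then $\min G_m\ge\max G_{m-1}+n$ for every $m\ge2$. The intervals are disjoint, so (10) gives the required probability. ∎

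### C. The constant in Th. 7

The gap is

$$G=\frac{k^2(2k+4+\log M)}M+\frac{(k+1+\log M)(5+\log M)}{2M}.$$

Both terms decrease in $M$ for $M\ge4$, so it suffices to take $M=M_0(k)$. For $k=1$ we get $G=5.5$, and for $k=2$ we get $G<5.3$. For $k\ge3$, we have $\log M_0(k)\le k+3$, and hence

$$G\le\frac{2k(3k+7)+(2k+4)(k+8)/k}{(k+1)(k+3)}=6-\frac{8k-2-32/k}{(k+1)(k+3)}<6.\qquad∎$$

### D. Proof of Th. 11

The assumptions give $\rho>2$, $k=2$ and $\Phi=\log(P/\rho)$. The outer bound of Th. 2 applies directly.

For the inner bound, use the schedules of Th. 6. The first digit channel serves one receiver $t_1$ and a pair $\{t-1,t\}$, with $t_1\le t-3$. The second serves one receiver $t'$.

Given the schedules, build the weights and alphabets of App. A from the ratio $\rho'=a_t/a_{t-1}$. Since $P^{1/4}\le\rho'<\sqrt P$, we still have $k=2$. The parameter $\theta'=\sqrt P/\rho'$ satisfies $\theta'\ge\theta/2$ and $\rho'/\theta'\ge\rho/\theta$. The bound (5) therefore loses at most 3 bits.

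Expand $a_{t_1}S$, $a_{t'}S$ and $a_{t-1}S$ separately, each as $a_1S$ was expanded in App. A. These expansions define the polynomials $b_j$ for the three groups, and we use the encoder of Th. 6. Each group is a progression of ratio $\rho'$ and length at most two. Lem. 3 applies to it with a cost of at most 8 bits.

The only state term needed from another group is $b_{t_1}$, at receiver $t-1$. Given $Y'$, this receiver knows that $a_{t_1}S$ lies in a half-open interval of length at most $\sqrt P/\rho^2\le1$. By the counting fact in App. A, the three digits of $a_{t_1}S$ in positions $0,1,2$ take at most four joint values.

Each symbol thus costs at most 10 bits, which is less than $\kappa=7+\log M$. It follows that $C\ge R^{\rm IN}-3/M$. Finally, App. C gives $G+3/M<5.3+0.2<6$. ∎
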